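# Alternating Regret for Online Convex Optimization from Two Subgradients per Round

Claude

*Autonomous unpublished manuscript*

## Abstract

Hait et al. (2025) proved that $\tilde{\mathcal O}(d^{2/3}T^{1/3})$ alternating regret is attainable in $d$-dimensional Online Convex Optimization (OCO). Tao and Zheng (2026) and Zhang (2026) then identified the minimax rate $\Theta(d\log(1+T/d))$. All of these algorithms observe every loss function in full. We show that the minimax rate is attainable for all bounded convex losses from two subgradients per loss, taken at the two points where that loss is charged. With one subgradient the alternating regret is $\Omega(\sqrt{dT})$.

For Lipschitz losses we obtain smaller bounds. In particular, a deterministic algorithm using $\mathcal O(d^2)$ operations and one projection per round has alternating regret $\mathcal O(d\sqrt{\log(2+T/d)})$, with no smoothness assumption. For smooth losses on the $\ell_2$ ball, we improve the dimension-free $\tilde{\mathcal O}(T^{2/5})$ bound of Hait et al. to $\mathcal O(T^{1/3})$, remove their self-concordance assumption, and prove a matching lower bound.

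## 1 Introduction

In Online Convex Optimization (Zinkevich, 2003), a learner repeatedly picks a point $x_t$ in a convex set and an adversary answers with a convex loss $f_t$. When two learners take turns in a game, each loss is charged twice, at $x_t$ and at $x_{t+1}$. The resulting *alternating regret* controls the speed of convergence to equilibrium (Wibisono et al., 2022; Cevher et al., 2023). Unlike standard regret, it can be $o(\sqrt T)$ against an arbitrary adversary.

Hait et al. (2025) established this for general bounded convex losses, with a bound of $\tilde{\mathcal O}(d^{2/3}T^{1/3})$ for continuous Hedge. Tao and Zheng (2026) and Zhang (2026) improved the bound to $\mathcal O(d\log(1+T/d))$ and proved that this rate is optimal in the worst case.

These results ask far more of the learner than standard OCO does. The learner must observe the whole function $f_t$, retain all past losses, and integrate over the domain. The obstacle, pointed out by Hait et al., is that linearizing $f_t$ at $x_t$ underestimates $f_t(x_{t+1})$. The usual reduction to linear losses therefore fails. Their cheaper second algorithm still minimizes the sum of the original losses, and its analysis requires smoothness and self-concordance.

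**Contributions.** We give a replacement for linearization, and use it to reduce the feedback, the computation and, for Lipschitz losses, the regret.

- In Section 3, we reduce alternating regret to linear losses with one hinge per round. This yields the optimal $\mathcal O(d\log(1+T/d))$ bound for all bounded convex losses. The learner sees only one subgradient of $f_t$ at $x_t$ and one at $x_{t+1}$, and needs neither function values nor the horizon. For $L$-Lipschitz losses on a set of diameter $D$, the same method gives $\mathcal O(LD\sqrt{d\log(1+T)})$.
- In Section 4, we give a closed-form algorithm for Lipschitz losses with alternating regret $\mathcal O(LDd\sqrt{\log(2+T/d)})$. It uses $\mathcal O(d^2)$ memory, and each round takes $\mathcal O(d^2)$ operations and one projection. For smooth losses on the ball, we obtain a dimension-free $\mathcal O(T^{1/3})$ bound.
- In Section 5, we show that one first-order query per loss forces $\Omega(\sqrt{dT})$ alternating regret. We also prove an $\Omega(\min\{\sqrt d,T^{1/3}\})$ bound for quadratic losses on the ball, valid for every full-information algorithm.

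**Related Work.** The closest papers are Hait et al. (2025), Tao and Zheng (2026) and Zhang (2026). Section 3 uses Zhang's variance-corrected potential and interpolation argument. The new ingredients there are the hinge reduction and an analysis that tolerates hinges and unbounded subgradients. Nan and Kroer (2026) prove logarithmic regret for alternating mirror descent in bilinear games, whereas our losses are adversarial.

Several ingredients of Section 4 have precedents.

- The projection device is adapted from Cutkosky and Orabona (2018).
- Changing the metric along a difference of subgradients goes back to the $r$-algorithm (Shor, 1985).
- The log-determinant argument is that of Online Newton Step (Hazan et al., 2007). Cai et al. (2026) use self-normalized rank-one updates and a trace potential in online inverse optimization.
- Restarting once regret is negative is a technique from convex bandits (Bubeck et al., 2017; Fokkema et al., 2024).

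## 2 Preliminaries

**General Notations.** We write $\|\cdot\|$ for the Euclidean norm, $\|v\|_M=\sqrt{v^\top Mv}$, and $z_+=\max\{z,0\}$. The domain $\mathcal X\subset\mathbb R^d$ is compact and convex, with diameter $D$. By passing to its affine hull, we assume that its interior is nonempty. Euclidean projection onto $\mathcal X$ is denoted by $\Pi$.

### 2.1 Adversarial Online Convex Optimization

In round $t$, the learner plays $x_t\in\mathcal X$. The adversary sees $x_t$ and picks a convex $f_t:\mathcal X\to\mathbb R$. Define

$$
\mathrm{Reg}_{\rm Alt}(u)=\sum_{t=1}^T\big(f_t(x_t)+f_t(x_{t+1})-2f_t(u)\big),\qquad \mathrm{Reg}_{\rm Alt}=\sup_{u\in\mathcal X}\mathrm{Reg}_{\rm Alt}(u).
$$

Under *two-subgradient feedback*, all that the learner receives after playing $x_t$ is an arbitrary pair

$$
g_t\in\partial f_t(x_t),\qquad h_t\in\partial f_{t-1}(x_t).
$$

We set $g_0=h_1=g_{T+1}=0$. The update after round $T+1$ is used only in the analysis. For $L$-Lipschitz losses, the returned subgradients are assumed to have norm at most $L$.

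### 2.2 Alternating Learning Dynamics in Games

Consider losses $\mathcal L_1,\mathcal L_2:\mathcal X\times\mathcal Y\to[-1,1]$, each convex in its own player's action. Starting from $y_0$, the players move in the order $x_1,y_1,x_2,y_2,\dots$. Each treats the opponent's latest move as a new loss function.

**Theorem 1 (Hait et al., 2025, Theorems 1 and 2).** *Suppose both players guarantee alternating regret at most $R\ge1$. Then the uniform distribution on $\{(x_t,y_t),(x_{t+1},y_t)\}_{t\le T}$ is an $\mathcal O(R/T)$-approximate coarse correlated equilibrium (CCE). If the game is zero-sum, the average strategies form an $\mathcal O(R/T)$-approximate Nash equilibrium (NE).*

In this dynamic, two-subgradient feedback means that each player sees one subgradient of its own loss at each visited strategy profile.

## 3 Optimal Alternating Regret for OCO from Subgradients

Let $\phi(z)=\max\{z,2z\}=\frac32z+\frac12|z|$. From the feedback of round $t$, the learner can form the convex function

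$$
\ell_t(u)=\langle g_{t-1}+g_t,\,u-x_t\rangle+\phi\big(\langle h_t-g_{t-1},\,u-x_t\rangle\big).\tag{1}
$$

**Lemma 2 (Hinge reduction).** *For every $u\in\mathcal X$, we have $\mathrm{Reg}_{\rm Alt}(u)\le-\sum_{t=1}^{T+1}\ell_t(u)$.*

*Proof.* Let $r_t=f_t(x_t)+f_t(x_{t+1})-2f_t(u)$. We can also write $r_t=[f_t(x_t)-f_t(x_{t+1})]+2[f_t(x_{t+1})-f_t(u)]$. Convexity therefore gives two bounds:

$$
\begin{aligned}
r_t&\le\langle g_t,x_t-u\rangle+\langle h_{t+1},x_{t+1}-u\rangle,\\
r_t&\le\langle g_t,x_t-x_{t+1}\rangle+2\langle h_{t+1},x_{t+1}-u\rangle.
\end{aligned}\tag{2}
$$

Put $z=\langle h_{t+1}-g_t,u-x_{t+1}\rangle$. The two right-hand sides equal $\langle g_t,x_t+x_{t+1}-2u\rangle$ minus $z$ and minus $2z$, respectively. Hence $r_t\le\langle g_t,x_t+x_{t+1}-2u\rangle-\phi(z)$. Sum over $t$ and collect the terms containing each $x_t$. ∎

The difference $h_t-g_{t-1}$ is the part of the feedback that linearization misses. It arrives with an absolute-value term in the learner's favor. This gain is of first order in the learning rate, while the cost of the error is of second order.

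Algorithm 1 exploits this by running exponential weights on (1) and shifting the mean. We assume exact integration here, and address computation in Section 4.

> **Algorithm 1: Hinge-corrected continuous Hedge**
>
> **Input:** $\eta>0$ and a positive log-concave density $\pi$ on $\mathcal X$.
>
> For $t=1,2,\dots$:
> 1. Let $U$ have density $p_t\propto\pi\exp(-\eta\sum_{s<t}\ell_s)$. Put $\mu=\mathbb EU$ and $G=\eta\langle g_{t-1},U-\mu\rangle$.
> 2. Play $x_t=\mu-\mathbb E[(2G+G^2)(U-\mu)]$.
> 3. Receive $g_t,h_t$ and form $\ell_t$.

**Theorem 3.** *Algorithm 1 plays interior points of $\mathcal X$ and has the stated guarantee in each of the following cases.*

*(a) The losses are convex with values in $[-1,1]$, $\pi$ is uniform, and $\eta$ is a suitable absolute constant. Then, for every $T$,*

$$
\mathrm{Reg}_{\rm Alt}\le(4+1/\eta)\,d\log(1+T/d).
$$

*(b) The losses are convex and $L$-Lipschitz, $\pi$ is a suitable truncated Gaussian, and $\eta$ is tuned to $L,D,d,T$. Then $\mathrm{Reg}_{\rm Alt}=\mathcal O(LD\sqrt{d\log(1+T)})$.*

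For $d\ge2$, part (a) matches the worst-case lower bound of Tao and Zheng (2026) and Zhang (2026), which holds even with full information.

The proof is in Appendix A. It uses log-concavity twice. First, a subgradient of a bounded convex function near the mean of $p_t$ is bounded in the covariance norm, however large its Euclidean norm may be. Second, the expected hinge is comparable to the covariance norm of $h_t-g_{t-1}$.

Combining Theorems 1 and 3 gives the following.

**Corollary 4.** *In the games of Section 2.2 with strategy sets of dimension at most $d$, let both players run Algorithm 1 as in Theorem 3(a). Using one subgradient per player per visited profile, they reach an $\mathcal O(d\log(2+T/d)/T)$-approximate CCE. In the zero-sum case, they reach an NE of the same accuracy.*

## 4 Efficient Algorithms for Lipschitz and Smooth Losses

### 4.1 Lipschitz Losses for General $\mathcal X$

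Algorithm 1 stores every hinge. We now compress their sum into one ellipsoidal norm on $\mathbb R^{d+1}$. Translate and rescale so that $0\in\mathcal X$ and $L=D=1$.

The state consists of an affine function $\Lambda$ on $\mathbb R^d$ and a matrix $M\succeq I_{d+1}$. With $\bar u=(1,u)$, it determines

$$
N(u)=\|\bar u\|_M,\qquad F=\Lambda+\tfrac12N^2,\qquad A=\nabla^2F,\qquad\mu=\arg\min_{\mathbb R^d}F.
$$

Thus $A\succeq I_d$ is the lower-right $d\times d$ block of $M$.

The algorithm computes a point $\tilde x_t\in\mathbb R^d$ and plays $x_t=\Pi(\tilde x_t)$. Let $n_t$ be the unit vector along $\tilde x_t-x_t$, or zero if the two points coincide. We modify the feedback to

$$
\tilde g_t=g_t+n_t,\qquad\tilde h_t=h_t+2n_t,
$$

except that $\tilde g_0=\tilde h_1=\tilde g_{T+1}=0$.

> **Algorithm 2: Variable-metric FTRL with restarts**
>
> **Input:** $\eta>0$. Initialize $\Lambda=0$ and $M=I$.
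>
> For $t=1,2,\dots$:
> 1. Put $a=\eta\tilde g_{t-1}$ and $\tilde x_t=\mu-A^{-1}a$. Play $x_t=\Pi(\tilde x_t)$.
> 2. Receive the feedback. Put $a'=\eta\tilde g_t$, $b=\eta\tilde h_t-a$ and $w=a+a'+\frac32b$.
> 3. Add $\langle w,\cdot-\tilde x_t\rangle$ to $\Lambda$.
> 4. Put $c=(-\langle b,\tilde x_t\rangle,b)$ and $\omega=\|c\|_{M^{-1}}$. If $b\ne0$, add $cc^\top/(4\omega)$ to $M$.
> 5. Recompute $\mu$. If $N(\mu)>3$, reset $\Lambda=0$ and $M=I$.

Both $M^{-1}$ and $A^{-1}$ can be maintained by the Sherman–Morrison formula, and $\mu=-A^{-1}\nabla F(0)$. A round therefore costs one projection and $\mathcal O(d^2)$ real arithmetic operations, including square roots.

**Theorem 5.** *Let $\lambda=\log(2+T/d)$. For convex $L$-Lipschitz losses, Algorithm 2 run on the rescaled problem with $\eta=1/(360d\sqrt\lambda)$ guarantees*

$$
\mathrm{Reg}_{\rm Alt}\le360\,LD\,d\sqrt{\log(2+T/d)}.
$$

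*Proof.* The resets divide rounds $1,\dots,T+1$ into epochs. We show that an epoch ending in a reset contributes negatively to the regret bound, and that any epoch contributes at most $1/\eta$.

Primes on state variables denote values after the update and before any reset. When $b=0$, fractions with $\omega$ in the denominator are read as zero. Note that $\eta\le1/(250d)$.

**Step 1: Projection preserves the reduction.** Let $\Delta_t=\|\tilde x_t-x_t\|$. For $v\in\mathcal X$, the projection property gives $\langle n_t,\tilde x_t-v\rangle\ge\Delta_t$. Hence, for $1\le t\le T$,

$$
\begin{aligned}
\langle\tilde g_t,\tilde x_t-v\rangle&\ge\langle g_t,x_t-v\rangle,\\
\langle\tilde h_{t+1},\tilde x_{t+1}-v\rangle&\ge\langle h_{t+1},x_{t+1}-v\rangle+\Delta_{t+1}.
\end{aligned}
$$

Take $v=x_{t+1}$ in the first inequality and use $\|\tilde g_t\|\le2$ to get

$$
\langle\tilde g_t,\tilde x_t-\tilde x_{t+1}\rangle\ge\langle g_t,x_t-x_{t+1}\rangle-2\Delta_{t+1}.
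$$

So both bounds in (2) remain true with tildes on their right-hand sides. Define $\tilde\ell_t$ by (1) with tildes. The proof of Lemma 2 then gives

$$
\mathrm{Reg}_{\rm Alt}(u)\le-\sum_{t=1}^{T+1}\tilde\ell_t(u),\qquad\eta\tilde\ell_t(u)=\langle w,u-\tilde x_t\rangle+\tfrac12|\langle c,\bar u\rangle|.\tag{3}
$$

**Step 2: Stability.** Every round starts with $N(\mu)\le3$. Since $M\succeq I$, it follows that $\|\mu\|\le\sqrt8$ and $\|\tilde x_t\|\le3$. Consequently,

$$
\|a\|,\|a'\|\le2\eta,\qquad\|b\|\le5\eta,\qquad\|w\|\le12\eta,\qquad\omega\le\|c\|\le16\eta.
$$

For any $v\in\mathbb R^{d+1}$ we have $|\langle c,v\rangle|\le\omega\|v\|_M$, so $\|v\|_{M'}^2\le\|v\|_M^2+\frac14\|v\|_M|\langle c,v\rangle|$. Therefore

$$
\|v\|_{M'}\le\|v\|_M+\tfrac18|\langle c,v\rangle|.\tag{4}
$$

This inequality holds globally, and it lets the hinge pay for the growth of the norm.

Next, $\nabla F'(\mu)=w+\langle c,\bar\mu\rangle b/(4\omega)$ has norm at most $12\eta+\frac{15}4\eta\le16\eta$. Since $A'\succeq I$, we get $\|\mu'-\mu\|_{A'}\le16\eta$. By (4),

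$$
N'(\mu')\le N'(\mu)+\|\mu'-\mu\|_{A'}\le3+\tfrac38\omega+16\eta\le4.\tag{5}
$$

**Step 3: $\min F\ge0$ at the end of each epoch.** Put $\zeta=\|A^{-1}b\|$. Restricting the supremum in $\omega=\sup_{v\neq0}\langle c,v\rangle/\|v\|_M$ to vectors with first coordinate zero shows that $\|b\|_{A^{-1}}\le\omega$. As $A\succeq I$, we also have $\zeta\le\omega$. The Sherman–Morrison formula gives

$$
A^{-1}-(A')^{-1}=\frac{A^{-1}bb^\top A^{-1}}{4\omega+\|b\|_{A^{-1}}^2},\tag{6}
$$

where the denominator lies in $[4\omega,5\omega]$.

Consider the potential $P=\min F+\frac12\|a\|_{A^{-1}}^2$. Its next value is $P'=\min F'+\frac12\|a'\|_{(A')^{-1}}^2$. Since $F'\ge F+\langle w,\cdot-\tilde x_t\rangle$ and $\mu-\tilde x_t=A^{-1}a$,

$$
\min F'\ge\min F+\langle w,A^{-1}a\rangle-\tfrac12\|w\|_{A^{-1}}^2=P-\tfrac12\|a'+\tfrac32b\|_{A^{-1}}^2.
$$

Together with (6), this yields

$$
\begin{aligned}
P-P'&\le\frac{\langle a',A^{-1}b\rangle^2}{8\omega}+\tfrac32\langle a',A^{-1}b\rangle+\tfrac98\langle b,A^{-1}b\rangle\\
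&\le\big(\tfrac12\eta^2+3\eta+\tfrac{45}8\eta\big)\zeta\le9\eta\zeta.
\end{aligned}
$$

It remains to bound $\sum\zeta$ over an epoch. Taking traces in (6) and telescoping gives $\sum\zeta^2/\omega\le5d$.

Moreover, $\det M'=(1+\omega/4)\det M$ and $\log(1+\omega/4)\ge\omega/5$. By (4), every eigenvalue of $M$ stays at most $(1+2\eta(T+1))^2\le(1+T/d)^2$. Hence $\sum\omega\le10(d+1)\lambda\le20d\lambda$.

Cauchy–Schwarz now gives $\sum\zeta\le10d\sqrt\lambda$. The potential starts the epoch at a value of at least $\frac12$, and it falls by at most $90\eta d\sqrt\lambda=\frac14$. After the last update of the epoch, we therefore have $\min F\ge\frac14-2\eta^2\ge0$.

**Step 4: The contribution of an epoch.** Take the state after the epoch's last update and before any reset. Let $\rho=N(\mu)$, so that $\rho\le4$ by (5).

Since $\nabla\Lambda+\rho\nabla N(\mu)=\nabla F(\mu)=0$, the point $\mu$ also minimizes the convex function $\Lambda+\rho N$. The minimum value is

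$$
\Lambda(\mu)+\rho^2=F(\mu)+\rho^2/2\ge\rho^2/2.
$$

For $u\in\mathcal X$ we have $\|\bar u\|\le\sqrt2$ and $\|\bar u\|\le N(u)$. Summing (3) and (4) over the epoch gives

$$
\eta\sum_t\tilde\ell_t(u)\ge\Lambda(u)+4\big(N(u)-\|\bar u\|\big)\ge\Lambda(u)+\rho\big(N(u)-\|\bar u\|\big)\ge\frac{\rho^2}2-\sqrt2\rho.
$$

The last expression is always at least $-1$. It is positive when $\rho>3$, which is the case whenever the epoch ends in a reset. At most one epoch ends without a reset, so (3) gives $\mathrm{Reg}_{\rm Alt}\le1/\eta$. Undoing the rescaling completes the proof. ∎

### 4.2 The $\ell_2$-Ball Case with Smooth Losses

Call $f$ $\beta$-smooth if $f(y)\le f(x)+\langle\nabla f(x),y-x\rangle+\frac\beta2\|y-x\|^2$ for all $x,y\in\mathcal X$. On the unit ball, Hait et al. (2025, Section 4.2) obtain $\tilde{\mathcal O}(T^{2/5})$ for losses that are Lipschitz, smooth and self-concordant. We apply the third-order argument of that paper and of Wibisono et al. (2022) to *linearized* losses, with a bounded regularizer, and pay for the linearization error directly.

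**Theorem 6.** *Let $\mathcal X$ be the unit ball, and let the losses be convex, $L$-Lipschitz and $\beta$-smooth. Put $g_t=\nabla f_t(x_t)$, $\eta=(L^2(L+\beta)T)^{-1/3}$ and $w_t=-\eta\sum_{s<t}g_s$. Playing $x_t=w_t/\sqrt{1+\|w_t\|^2}$ guarantees*

$$
\mathrm{Reg}_{\rm Alt}\le\tfrac52\big(L^2(L+\beta)T\big)^{1/3}.
$$

*Proof.* We have $x_t=\nabla H(w_t)$ for $H(w)=\sqrt{1+\|w\|^2}$. Along a unit-speed line, $H$ has the form $\sqrt{\gamma^2+s^2}$ with $\gamma\ge1$. Its second derivative lies in $[0,1]$, and its third derivative has absolute value at most $3$.

Thus $\|x_{t+1}-x_t\|\le\eta L$, and the error bound of the trapezoid rule gives

$$
\tfrac\eta2\langle g_t,x_t+x_{t+1}\rangle\le H(w_t)-H(w_{t+1})+\tfrac14\eta^3L^3.
$$

By convexity and smoothness,

$$
f_t(x_t)+f_t(x_{t+1})-2f_t(u)\le\langle g_t,x_t+x_{t+1}-2u\rangle+\tfrac12\beta\eta^2L^2.
$$

Sum over $t$, using $H(w_1)=1$ and $H(w_{T+1})\ge\langle w_{T+1},u\rangle$. The result is $\mathrm{Reg}_{\rm Alt}\le2/\eta+\frac12\eta^2L^2(L+\beta)T$, which is the claimed bound. ∎

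## 5 Alternating Regret Lower Bounds

We first show that the second subgradient is needed. A *one-query learner* announces $x_t$ together with a query point $q_t\in\mathcal X$. The adversary then chooses $f_t$ and reveals only $f_t(q_t)$ and one subgradient at $q_t$. Ordinary first-order feedback is the case $q_t=x_t$.

**Theorem 7.** *Let $\mathcal X=[-1,1]^d$ and $T\ge d$. For every possibly randomized one-query learner, an adversary using $1$-Lipschitz convex losses with values in $[-1,1]$ can force $\mathbb E\,\mathrm{Reg}_{\rm Alt}\ge\sqrt{dT}/18$.*

The adversary hides a hinge at the query point. The hinge costs the comparator nothing, and in expectation it cancels whatever the learner gains by moving from $x_t$ to $x_{t+1}$.

The second lower bound places no restriction on feedback.

**Theorem 8.** *Let $\mathcal X$ be the unit ball and $T\ge2^{14}$. For every possibly randomized full-information learner, there is a fixed sequence of $3$-Lipschitz, $2$-smooth convex quadratic losses with $\mathbb E\,\mathrm{Reg}_{\rm Alt}=\Omega(\min\{\sqrt d,T^{1/3}\})$.*

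Here the linear part of the loss flips sign in every round until a random stopping time. Curvature makes it costly to prepare for the stop in every round, while the comparator knows when the stop occurs. Both proofs are in Appendix B.

For $3$-Lipschitz, $2$-smooth convex losses on the ball, Theorems 6 and 8 give the minimax rate $\Theta(T^{1/3})$ whenever $d\ge T^{2/3}$. Adding Theorem 3(b), the rate in every dimension is $\min\{\sqrt d,T^{1/3}\}$ up to a factor of $\mathcal O(\sqrt{\log T})$.

## 6 Conclusion and Open Problems

Two subgradients per loss suffice for minimax-optimal alternating regret, and one does not. For Lipschitz losses, sublogarithmic alternating regret is possible with $\mathcal O(d^2)$ operations and one projection per round.

We leave two questions open. Can an algorithm this cheap attain $\mathcal O(d\log(1+T/d))$ without a Lipschitz assumption? Can it attain the $\sqrt d$ dependence of Theorem 3(b)?

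## Appendix A. Omitted Details in Section 3

We use two classical facts about a log-concave random vector $U$ with covariance $\Sigma$.

- **Moment comparison (Borell, 1974).** There is an absolute constant $\kappa\ge1$ such that $V=\langle v,U-\mathbb EU\rangle$ satisfies $(\mathbb EV^4)^{1/4}\le\kappa\,\mathbb E|V|$ for every $v$. In particular,
$$
(\mathbb EV^4)^{1/4}\le\kappa\|v\|_\Sigma,\qquad\mathbb E|V|\ge\|v\|_\Sigma/\kappa.\tag{7}
$$
- **Variance bound (Brascamp and Lieb, 1976).** If the density of $U$ is a log-concave function times a Gaussian density with covariance $\sigma^2I$, then $\Sigma\preceq\sigma^2I$.

Fix $\varepsilon=1/(200\kappa^2)$.

**Lemma 9.** *Let $U$ have a log-concave density $p$ on $\mathcal X$, with mean $\mu$ and covariance $\Sigma$. Suppose $\|a\|_\Sigma\le\varepsilon$. Put $G=\langle a,U-\mu\rangle$ and $x=\mu-\mathbb E[(2G+G^2)(U-\mu)]$.*

*(i) For every $v$, we have $\max_{u\in\mathcal X}\langle v,u-x\rangle\ge\|v\|_\Sigma/(4\kappa)$. In particular, $x$ is an interior point of $\mathcal X$.*

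*(ii) Suppose also that $\|a'\|_\Sigma,\|b\|_\Sigma\le\varepsilon$. Let*

$$
\ell(u)=\langle a+a',u-x\rangle+\phi(\langle b,u-x\rangle),
$$

*and let $\Sigma'$ be the covariance of the density proportional to $pe^{-\ell}$. Then*

$$
\Sigma'\preceq4\Sigma\qquad\text{and}\qquad\log\mathbb E\,e^{-\ell(U)}\le\|a'\|_{\Sigma'}^2-\|a\|_\Sigma^2.
$$

*Proof.* (i) Cauchy–Schwarz and (7) give

$$
|\langle v,x-\mu\rangle|\le(2\varepsilon+\kappa^2\varepsilon^2)\|v\|_\Sigma\le3\varepsilon\|v\|_\Sigma.\tag{8}
$$

With $V=\langle v,U-\mu\rangle$, we also have

$$
\max_{u\in\mathcal X}\langle v,u-\mu\rangle\ge\mathbb EV_+=\tfrac12\mathbb E|V|\ge\|v\|_\Sigma/(2\kappa).
$$

The inequality follows because $3\varepsilon\le1/(4\kappa)$. As $\Sigma\succ0$, no closed half-space with $x$ on its boundary contains $\mathcal X$. Hence $x$ is interior.

(ii) For $s\in[0,1]$, let $\mathbb E_s$ and $\Sigma_s$ refer to the log-concave density proportional to $pe^{-s\ell}$. Write $|v|_s=\|v\|_{\Sigma_s}$. In this proof, a bar denotes centering under $\mathbb E_s$. Put

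$$
w=a+a',\quad a_s=sa'-(1-s)a,\quad W=\langle w,U\rangle,\quad Y=\langle a_s,U\rangle,\quad Z=\langle b,U-x\rangle.
$$

All these random variables are bounded, so differentiation under the integral is valid. Since $\phi$ is $2$-Lipschitz, the standard deviation of $\phi(Z)$ is at most $2|b|_s$. Thus

$$
(\mathbb E_s\bar\ell^2)^{1/2}\le\nu_s:=|w|_s+2|b|_s.
$$

*Covariance.* For $V=\langle v,U\rangle$, we have $\frac{d}{ds}|v|_s^2=-\mathbb E_s[\bar V^2\bar\ell]\le\kappa^2\nu_s|v|_s^2$ by (7). On any initial interval where $\Sigma_s\preceq4\Sigma$, we have $\nu_s\le8\varepsilon$, and therefore $\Sigma_s\preceq e^{8\kappa^2\varepsilon}\Sigma\preceq2\Sigma$. By continuity, $\Sigma_s\preceq4\Sigma$ on all of $[0,1]$. In particular, $|a_s|_s\le2\varepsilon$.

*Interpolation.* Define $\Psi(s)=\log\mathbb E_0e^{-s\ell}-|a_s|_s^2$. The remaining claim is that $\Psi(1)\le\Psi(0)$. Using $\frac{d}{ds}Y=W$, we compute

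$$
\begin{aligned}
\Psi'(s)={}&-\mathbb E_s\ell-2\mathbb E_s[\bar Y\bar W]+\mathbb E_s[\bar Y^2\bar\ell],\\
\Psi''(s)={}&\mathbb E_s\bar\ell^2-2|w|_s^2+4\mathbb E_s[\bar Y\bar W\bar\ell]\\
&+2(\mathbb E_s[\bar Y\bar\ell])^2+\mathbb E_s\bar Y^2\,\mathbb E_s\bar\ell^2-\mathbb E_s[\bar Y^2\bar\ell^2].
\end{aligned}
$$

Drop the last term of $\Psi''$, and apply Hölder's inequality and (7). This gives

$$
\begin{aligned}
\Psi''(s)&\le(1+8\kappa^2\varepsilon+12\varepsilon^2)\nu_s^2-2|w|_s^2\le\tfrac32\nu_s^2-2|w|_s^2\\
&=24|b|_s^2-\tfrac12(|w|_s-6|b|_s)^2\le96\varepsilon|b|_0.
\end{aligned}
$$

At $s=0$ we have $\bar Y=-G$. The terms of $\Psi'(0)$ involving $w$ add up to $\langle w,x-\mu\rangle+\mathbb E_0[(2G+G^2)\bar W]$, which is zero by the choice of $x$. Therefore

$$
\Psi'(0)=-\mathbb E_0\phi(Z)+\mathbb E_0\big[G^2\,\overline{\phi(Z)}\big].
$$

The second term is at most $2\kappa^2\varepsilon^2|b|_0$. For the first term, (7) and (8) give

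$$
\mathbb E_0\phi(Z)\ge\mathbb E_0\phi(\bar Z)-2|\mathbb E_0Z|=\tfrac12\mathbb E_0|\bar Z|-2|\mathbb E_0Z|\ge\Big(\frac1{2\kappa}-6\varepsilon\Big)|b|_0.
$$

By Taylor's theorem,

$$
\Psi(1)-\Psi(0)\le\Big(-\frac1{2\kappa}+54\varepsilon+2\kappa^2\varepsilon^2\Big)|b|_0\le0.\qquad∎
$$

**Proof of Theorem 3.** Let $\Sigma_t$ be the covariance of $p_t$. We first check that Lemma 9 applies in every round, with $a=\eta g_{t-1}$, $a'=\eta g_t$ and $b=\eta(h_t-g_{t-1})$.

In case (a), take $\eta=\varepsilon/(24\kappa)$. We show by induction that $\|g_{t-1}\|_{\Sigma_t}\le16\kappa$, which is trivial for $t=1$. Given this bound, Lemma 9(i) shows that $x_t$ is interior, so subgradients at $x_t$ exist.

Any subgradient $v$ at $x_t$ of a $[-1,1]$-valued function satisfies $\langle v,u-x_t\rangle\le2$ for all $u\in\mathcal X$. Lemma 9(i) therefore gives $\|g_t\|_{\Sigma_t},\|h_t\|_{\Sigma_t}\le8\kappa$. Hence $a$, $a'$ and $b$ all have $\Sigma_t$-norm at most $\varepsilon$. Lemma 9(ii) now gives $\|g_t\|_{\Sigma_{t+1}}\le16\kappa$, completing the induction.

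In case (b), fix $x_\circ\in\mathcal X$ and take

$$
\pi(u)\propto e^{-\|u-x_\circ\|^2/(2\sigma^2)},\qquad\sigma=\frac{D}{\sqrt{d\log(1+T)}},\qquad\eta=\frac{\varepsilon}{2L\sigma}.
$$

Then $\Sigma_t\preceq\sigma^2I$, so all three norms are again at most $\varepsilon$.

In both cases, sum the second conclusion of Lemma 9(ii) over $t\le T+1$. The right-hand sides telescope to zero because $g_0=g_{T+1}=0$. Thus

$$
\int_{\mathcal X}\pi(v)\exp\Big(-\eta\sum_{t=1}^{T+1}\ell_t(v)\Big)dv\le1.\tag{9}
$$

Fix $u\in\mathcal X$ and $\alpha\in(0,1)$. We restrict this integral to $\mathcal X_\alpha=(1-\alpha)u+\alpha\mathcal X$ and apply Lemma 2.

In case (a), $\pi(\mathcal X_\alpha)=\alpha^d$. Convexity gives $\mathrm{Reg}_{\rm Alt}(v)\ge\mathrm{Reg}_{\rm Alt}(u)-4\alpha T$ for $v\in\mathcal X_\alpha$. So (9) implies

$$
\mathrm{Reg}_{\rm Alt}(u)\le4\alpha T+\frac d\eta\log\frac1\alpha.
$$

Choose $\alpha=d/(d+T)$. Then $\alpha T\le d\log(1+T/d)$, and (a) follows.

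In case (b), $\pi(\mathcal X_\alpha)\ge\alpha^de^{-D^2/(2\sigma^2)}$, and $\mathrm{Reg}_{\rm Alt}(v)\ge\mathrm{Reg}_{\rm Alt}(u)-2\alpha LDT$ for $v\in\mathcal X_\alpha$. Choosing $\alpha=1/(1+T)$ gives

$$
\mathrm{Reg}_{\rm Alt}(u)\le2LD+\frac3\varepsilon LD\sqrt{d\log(1+T)}.\qquad∎
$$

## Appendix B. Omitted Details in Section 5

**Proof of Theorem 7.** Give each coordinate a block of $m=\lfloor T/d\rfloor\ge T/(2d)$ rounds, and use zero losses in the remaining rounds. Before play, draw independent uniform signs $\sigma_t$, and let $S_i$ be their sum over block $i$.

Independently for each $i$, set $u_i=-\operatorname{sign}(S_i)$ with probability $3/4$, and $u_i=\operatorname{sign}(S_i)$ otherwise. Here $\operatorname{sign}(0)=1$. In round $t$ of block $i$, use the loss

$$
f_t(x)=\tfrac19\Big(\sigma_tx_i+4\big(u_i(q_{t,i}-x_i)\big)_+\Big).
$$

This function is convex, $1$-Lipschitz and $[-1,1]$-valued. At $q_t$, report the value $\sigma_tq_{t,i}/9$ and the subgradient $\sigma_te_i/9$, where $e_i$ is the $i$-th basis vector.

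The signs $\sigma_t$ and the learner's randomness determine all actions and queries. Conditional on them, $u_i$ takes each of its two values with probability at least $1/4$. The conditional expectation of $9(f_t(x_t)+f_t(x_{t+1}))$ is therefore at least

$$
\sigma_t(x_{t,i}+x_{t+1,i})+|q_{t,i}-x_{t,i}|+|q_{t,i}-x_{t+1,i}|\ge2\sigma_tx_{t,i}.
$$

The right-hand side has mean zero, so the learner's expected total loss is nonnegative.

All hinges vanish at $u$. Khintchine's inequality in the form $\mathbb E|S_i|\ge\sqrt{m/2}$ (Szarek, 1976) then gives

$$
\mathbb E\,\mathrm{Reg}_{\rm Alt}\ge-\frac29\sum_i\mathbb E[u_iS_i]=\frac19\sum_i\mathbb E|S_i|\ge\frac{\sqrt{dT}}{18}.\qquad∎
$$

**Proof of Theorem 8.** Put $j=\lfloor\min\{\sqrt d,(2^{-14}T)^{1/3}\}\rfloor\ge1$ and $m=2^{13}j$. Give each of the first $j^2$ coordinates a block of $2m$ rounds. This uses $2^{14}j^3\le T$ rounds, and all later losses are zero.

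For block $i$, independently draw a uniform sign $\xi$ and an integer $K\in\{1,\dots,m\}$ with

$$
Q_k:=\Pr(K\ge k)=\frac{(m-k+1)^2}{m^2}.
$$

Then

$$
p_k:=\Pr(K=k)=\frac{2(m-k)+1}{m^2}\le\frac{2\sqrt{Q_k}}m.
$$

The loss in the block's $r$-th round is $(-1)^{r-1}\xi x_i+x_i^2$ if $r\le2K-1$, and zero otherwise. These losses are $3$-Lipschitz and $2$-smooth on the ball.

*The learner.* Let $z_r$ be coordinate $i$ of the action in the block's $r$-th round. The linear terms telescope, so the learner's total charge for the block's losses is at least

$$
\xi z_1+\xi z_{2K}+\sum_{k\le K}z_{2k}^2.
$$

The first term has mean zero. Now condition on $\xi$, the earlier blocks and the learner's randomness. On the event $K\ge k$, the first $2k-1$ losses of the block are fixed, so $z_{2k}$ equals some constant $\theta_k$. The remaining terms have conditional expectation

$$
\sum_{k=1}^m\big(p_k\xi\theta_k+Q_k\theta_k^2\big)\ge-\sum_{k=1}^m\frac{p_k^2}{4Q_k}\ge-\frac1m.
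$$

*The comparator.* Set $u_i=-\xi/(4K)$ if $K\ge j$, and $u_i=0$ otherwise. Set the unused coordinates to zero. Then $\|u\|^2\le j^2/(16j^2)\le1$. When $K\ge j$, twice the comparator's loss on the block is

$$
2\big(\xi u_i+(2K-1)u_i^2\big)\le-\frac1{4K}.
$$

Since $p_k\ge1/m$ for $k\le m/2=2^{12}j$, twice the comparator's expected loss on the block is at most

$$
-\frac1{4m}\sum_{k=j}^{2^{12}j}\frac1k\le-\frac{12\log2}{4m}\le-\frac2m.
$$

Each block thus contributes at least $1/m$ in expectation, so $\mathbb E\,\mathrm{Reg}_{\rm Alt}\ge j^2/m=2^{-13}j$. The losses were drawn independently of the learner, so some fixed realization attains this bound. ∎
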